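\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\allowdisplaybreaks

\begin{document}
\title{The Exact Trade-off Between Model Size, Embedding Size and Error in Lightweight Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client in vertical federated learning has two ways to save resources: it can run a smaller feature model, and it can upload a shorter embedding. Existing analyses bound the resulting error for particular pruning rules. We determine the smallest error that any method can achieve. For Gaussian inputs of dimension $d\to\infty$ and embeddings of dimension $o(d)$, we obtain the exact minimax error as a function of the model size, the embedding size and the Hermite spectrum of the feature model. The upper bound holds for every feature model with that spectrum, and infinitely wide random networks of any depth meet the lower bound. For short embeddings, it is optimal to compress the model and then its output, with coordinated rates. When the model budget is on the scale of one linear layer, this gives an explicit optimal pruning ratio. For long embeddings, communication can replace part of the model, and the two errors multiply degree by degree. The main tool is a sharp determinant inequality that extends the Gaussian maximum-entropy bound from linear functions to polynomials of every degree.
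\end{abstract}

\section{Introduction}
The sensors of a smart building observe different features of the same events, and most of them have little memory and a slow uplink. In Vertical Federated Learning (VFL), each such client applies a feature model to its own input and uploads the resulting embedding. A server combines the embeddings with a head model. The load on a client is therefore set by two sizes, that of its model and that of its embedding.

Wang et al.~\cite{lvfl} proposed to reduce both at once. Their Lightweight VFL (LVFL) algorithm prunes filters from the model and entries from the embedding. Its convergence bound has one error term for each operation, and they leave the choice of optimal lightweighting ratios to future work. An upper bound for one algorithm cannot settle that choice. It does not show how much error is unavoidable, whether the two errors must add, or whether bandwidth can make up for a model that is too small.

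We answer these questions in an information-theoretic model that allows every way of compressing the feature model and the embedding. Our contributions are as follows. (1) We find the exact minimax error. Suppose that the input has $d$ coordinates, the embedding has $p=o(d)$ channels, and a fraction $c_j$ of the variance of the feature model has polynomial degree $j$. With a model of $rp\,d^q/q!$ bits and an upload of $Rd$ bits, the optimal error tends to
\[
c_q4^{-r}(1-\rho^q)+\sum_{j>q}c_j(1-\rho^j),\qquad \rho=1-4^{-R}.
\]
(2) We also solve the regime of a bounded number of bits per embedding channel. There the two budgets must be allocated jointly, and for models of order $pd$ bits we find the optimal fraction of channels to delete. (3) We prove that no quantizer of the input predicts polynomials of a given degree better, in the sense of the determinant of the error covariance, than a Gaussian channel of the same rate. This rules out encoders that cleverly describe just the part of the input on which the stored model is weak.

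The results are asymptotic and assume Gaussian inputs. As in~\cite{lvfl}, model size stands for computational load. We study what a lightweight client can achieve, whatever its training algorithm, and do not analyze training dynamics.

\section{Related Work}
Castiglia et al.~\cite{cvfl} bound the convergence of VFL in terms of the squared error of the compressed embeddings, and LVFL~\cite{lvfl} adds a term for model pruning. Valdeira et al.~\cite{efvfl} use error feedback to remove the effect of embedding compression during training, with the feature models kept intact. For edge inference, Shao and Zhang~\cite{shao} study the trade-off between on-device computation and communication experimentally. Enttsel and Corlay~\cite{enttsel} give rate--distortion bounds for a transmitter that runs the full task model. They attribute the gap between these bounds and practice to limited transmitter complexity, which they measure by model size in bits. We make that size a constraint of the problem.

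Gao et al.~\cite{gao} formulate model compression as a rate--distortion problem and solve it for linear models with uncompressed inputs. The closest work is that of Ordentlich and Polyanskiy~\cite{op}, who find the optimal distortion of a product of two separately quantized Gaussian matrices, including a phase transition at $0.906$ bits per entry. Their problem is bilinear, and neither encoder sees the other's message. Our feature models are nonlinear, and the embedding may depend arbitrarily on the stored model. The order of messages is that of two-message function computation~\cite{orlitsky}, but the single-letter formulas for that problem concern many independent instances. Here there is one high-dimensional instance. The principle that about $d^q$ parameters capture degree $q$ is known for random feature regression~\cite{ghorbani}.

Our proofs borrow several tools. Conditioning on a weak Gaussian observation to remove correlations is due to Eldan~\cite{eldan}, and we use the formulation of El Alaoui and Montanari~\cite{am}. The normal approximation in Appendix~\ref{app:lower} combines martingale embedding~\cite{emz} with the idea of second-order Poincar\'e inequalities~\cite{chatterjee}. Channel simulation by rejection sampling follows~\cite{harsha}. The classical level-$k$ inequalities~\cite{odonnell} bound the trace of the matrix $B_q$ in Lemma~\ref{lem:det}. We need the sharp constant and control of the whole spectrum.

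\section{System Model}
There are $K$ clients and a server. We describe one client and return to the whole system in Corollary~\ref{cor:system}. The client observes $x\in\R^d$. Its full feature model $h:\R^d\to\R^p$ is known to the server but is too large for the client. An \emph{$(m,b)$-scheme} consists of three measurable maps:
\begin{align*}
M&=M(h)\in\{0,1\}^m &&\text{(stored model)},\\
Z&=Z(M,x)\in\{0,1\}^b &&\text{(uploaded embedding)},\\
\hat h&=\hat h(h,Z)\in\R^p &&\text{(server's estimate)}.
\end{align*}
The maps may use shared randomness independent of $(h,x)$. The definition covers pruning, quantization, distillation into another architecture and retraining, followed by any embedding compressor. The \emph{lightweighting error} is $\E|h(x)-\hat h|^2/p$. It is the end-to-end counterpart of the computation and communication errors that~\cite{lvfl} tracks separately.

Let $\Sym^j$ be the space of symmetric tensors in $(\R^d)^{\otimes j}$. Its dimension is $N_j\sim d^j/j!$. The normalized Hermite tensor is
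\[
\phi_j(x)=\E_g(x+\mathrm{i}g)^{\otimes j}/\sqrt{j!},\qquad g\sim\mathcal N(0,I_d).
\]
The coordinates of $\phi_0,\phi_1,\dots$, in orthonormal bases of the spaces $\Sym^j$, form an orthonormal basis of Gaussian $L^2$. We write $\|\cdot\|$ for the norm of that space and $h_j$ for the degree-$j$ part of $h$. The server knows the constant part, so we take $h_0=0$.

\begin{assumption}[Gaussian Input]\label{as:input}
$x\sim\mathcal N(0,I_d)$.
\end{assumption}
\begin{assumption}[Spectrum]\label{as:spec}
For a fixed sequence $c_j\ge0$ with $\sum_{j\ge1}c_j=1$, we have $\|h_j\|^2\le pc_j$ for all $j\ge1$.
\end{assumption}
\begin{assumption}[Sizes]\label{as:size}
As $d\to\infty$, we have $p=o(d)$ and $m/(pN_q)\to r$, for a fixed integer $q\ge1$ and $r\in(0,\infty)$. If $q=1$, we also allow $r=0$.
\end{assumption}

Let $D_d$ be the infimum over $(m,b)$-schemes of the worst-case lightweighting error over all $h$ satisfying Assumption~\ref{as:spec}. We distinguish two regimes.
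\begin{itemize}
\item \emph{Short embeddings}: $p\to\infty$ and $b/p\to s\in(0,\infty)$.
\item \emph{Long embeddings}: $b/p\to\infty$ and $b/d\to R\in[0,\infty)$.
\end{itemize}

\section{Optimal Lightweighting for Vertical Federated Learning}
Algorithm~\ref{alg} describes the optimal scheme. Put $\eta_t=1-4^{-t}$. The rate-$t$ quantizer $Q_t$ on $\R^n$ uses $2^{\lfloor tn\rfloor}$ shared independent uniform unit vectors. It maps $v$ to the codeword closest to $v$ in direction, scaled to length $\sqrt{\eta_t}|v|$. To quantize a polynomial, we apply $Q_t$ to its Hermite coefficients. Different quantizers use independent codebooks.

\begin{algorithm}
\caption{Optimal lightweighting for one client}\label{alg}
\begin{algorithmic}[1]
\State Split the channels at random into groups of relative sizes $\pi_i$. Let $h^i$ be the part of $h$ in group $i$.
\State Store $\bar h^i=\sum_{j<q}h^i_j+Q_{r_i}(h^i_q)$ on the client.
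\If{the embedding is short}
\State The client sends $Q_{s_i}(\bar h^i(x))$ for each group $i$.
\State The server outputs these vectors.
\Else{} (one group, with model rate $r$)
\State The client sends $\bar h(x)$ at high precision.
\State The client conveys a sample $y=\sqrt\rho\,x+\sqrt{1-\rho}\,g$, where $\rho=\eta_R$ and $g\sim\mathcal N(0,I_d)$.
\State The server outputs $\bar h(x)+\E[(h-\bar h)(x)\mid y]$.
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{Feature Model Lightweighting}. Degrees below $q$ have few coefficients and are stored almost exactly. Degree $q$ receives nearly the whole budget, and higher degrees are dropped (Line 2). Evaluating $\bar h$ takes $O(pd^q)$ operations. The random codes are existence arguments, and we make no claim about their efficiency.

\textbf{Feature Embedding Lightweighting}. A short embedding describes only the output of the stored model, as in LVFL. A group with $r_i=s_i=0$ is pruned from both the model and the embedding. A long embedding also carries a noisy copy of the input. The server uses it to estimate the part of $h$ that the client does not have (Line 9).

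\section{Optimality Analysis}
The difficulty in a lower bound is that the model and the embedding can be designed to complement each other. The model could store some polynomials accurately while the embedding reveals the values of the others. The gain from this depends on the eigenvalues of
\[
B_q=\E\big[\E[\phi_q(x)\mid Z]\;\E[\phi_q(x)\mid Z]^\top\big].
\]
Here $0\preceq B_q\preceq I$, and $I-B_q$ is the error covariance for predicting $\phi_q(x)$ from $Z$. The Gaussian channel in Line 8 has $B_q=\rho^qI$. The following lemma shows that it is extremal.

\begin{lemma}[Determinant Inequality]\label{lem:det}
Fix $q\ge1$ and $\lambda>0$. Let $b/d\to R<\infty$ and $\rho=1-4^{-R}$. Uniformly over all functions $Z$ of $x$ with at most $2^b$ values,
\begin{equation}\label{eq:det}
\det\big(I+\lambda(I-B_q)\big)^{1/N_q}\ge 1+\lambda(1-\rho^q)-o(1).
\end{equation}
In particular, by the AM--GM inequality,
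\begin{equation}\label{eq:trace}
\tr B_q/N_q\le\rho^q+o(1).
\end{equation}
\end{lemma}

For $q=1$, this is the Gaussian maximum-entropy bound. That argument is unavailable for $q\ge2$, because $\phi_q(x)$ lies on a $d$-dimensional surface in a space of dimension $N_q\gg d$.

To state the main result, put $c_{<q}=\sum_{j<q}c_j$ and
\[
G(r,s)=\big(c_{<q}+c_q(1-4^{-r})\big)(1-4^{-s}).
\]
Its concave envelope $\bar G(r,s)$ is the supremum of $\sum_i\pi_iG(r_i,s_i)$ over finite mixtures with $r_i,s_i\ge0$, $\sum_i\pi_ir_i\le r$ and $\sum_i\pi_is_i\le s$. It is nondecreasing. It is also Lipschitz, as one sees by rescaling the $r_i$ or the $s_i$.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:input}--\ref{as:size}, $D_d$ converges to a limit $D$, given as follows.

\noindent(a) For short embeddings,
\begin{equation}\label{eq:short}
D=1-\bar G(r,s).
\end{equation}
(b) For long embeddings, with $\rho=1-4^{-R}$,
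\begin{equation}\label{eq:long}
D=c_q4^{-r}(1-\rho^q)+\sum_{j>q}c_j(1-\rho^j).
\end{equation}
The lower bound in (b) holds without any restriction on $p$.
\end{theorem}

The proofs are in the appendices. As the upload grows, the error first falls to the plateau $c_q4^{-r}+\sum_{j>q}c_j$. It stays there throughout $p\ll b\ll d$, so extra bandwidth in this range has no value. It falls again when $b$ reaches order $d$, where the model error at degree $j$ is multiplied by $1-\rho^j$.

This last gain requires the server to use what the client discarded. A decoder that sees only $(M,Z)$ cannot go below the plateau for any $b$, by Shannon's distortion--rate bound applied to the Gaussian coefficients in~\eqref{eq:prior}.

The theorem also shows an asymmetry. A few bits per channel bring the error close to the plateau, whereas one more degree requires a model larger by a factor of order $d$. This agrees qualitatively with the experiments in~\cite{lvfl}, where pruning the model was the more harmful operation.

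The worst case is attained by familiar networks. An infinitely wide, fully connected random network of any fixed depth, applied to $x/|x|$, has independent Gaussian process outputs. Their covariance is a power series in $\langle x,x'\rangle/(|x||x'|)$ with nonnegative coefficients~\cite{daniely,lee}. We remove the constant term and normalize.

\begin{corollary}[Wide Networks]\label{cor:wide}
Let the channels of $h$ be independent centered Gaussian processes with covariance $\sum_{j\ge1}c_j\big(\langle x,x'\rangle/(|x||x'|)\big)^j$. Under Assumptions~\ref{as:input} and~\ref{as:size}, the optimal average error converges to the same limit $D$.
\end{corollary}

The envelope in~\eqref{eq:short} is explicit when $c_{<q}=0$. This always holds for $q=1$.

\begin{corollary}[Optimal Lightweighting Ratio]\label{cor:ratio}
Let $c_{<q}=0$ and $c_q,r,s>0$. Put $\psi(z)=z\ln4/(4^z-1)$, and let $t$ be the smallest number in $[1,\infty)$ with $\psi(tr)+\psi(ts)\le1$. For short embeddings,
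\[
D=1-\frac{c_q}{t}(1-4^{-tr})(1-4^{-ts}).
\]
It is attained by deleting the same fraction $\alpha^*=1-1/t$ of the channels from the model and from the embedding, and spending both budgets evenly on the rest.
\end{corollary}

Thus $\alpha^*>0$ exactly when $\psi(r)+\psi(s)>1$. On the diagonal $r=s$ the threshold is $0.906$ bits, the constant found in~\cite{op} for matrix products. Finally, we return to $K$ clients.

\begin{corollary}[The Whole System]\label{cor:system}
Let each client $k$ satisfy the hypotheses of Theorem~\ref{thm}, with its own parameters and limit $D^{(k)}$. The inputs may be dependent across clients, and each stored model may depend on all feature models and on the head. Consider vector-valued heads $F$ with
\[
|F(z)-F(z')|^2\le\sum_kL_k^2|z_k-z_k'|^2/p_k .
\]
The minimax mean squared error in reproducing the full system's prediction, over such heads, feature models and input laws, tends to $\sum_kL_k^2D^{(k)}$.
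\end{corollary}

\section{Numerical Illustration}
We evaluate the limits for a wide ReLU network with one hidden layer. Its normalized covariance is
\[
\sum_{j\ge1}c_ju^j=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)-1}{\pi-1},
\]
so $c_1\approx0.733$ and $c_2\approx0.233$. The entries of Table~\ref{tab} come from~\eqref{eq:short} and~\eqref{eq:long}, not from simulations.

\begin{table}[h]
\centering
\caption{Optimal lightweighting error}\label{tab}
\begin{tabular}{lcccc}
\hline
Model bits & $b=2p$ & $p\ll b\ll d$ & $b=d/2$ & $b=d$\\
\hline
$0$ & 1 & 1 & 0.574 & 0.311\\
$pd$ & 0.484 & 0.450 & 0.299 & 0.173\\
$pd^2/2$ & 0.148 & 0.091 & 0.076 & 0.051\\
\hline
\end{tabular}
\end{table}

Two bits per channel already come within $0.06$ of the plateau. For the tighter budgets $m=pd/2$ and $b=p/2$, Corollary~\ref{cor:ratio} prescribes deleting about $45\%$ of the channels.

\section{Conclusion}
We determined the optimal trade-off between model size, embedding size and lightweighting error in VFL with high-dimensional Gaussian inputs. Compressing the model and then its output is optimal for short embeddings when the two allocations are coordinated. Long embeddings allow a better scheme, in which the server completes the client's model. The case of $p$ proportional to $d$ remains open: our lower bound~\eqref{eq:long} holds there, but we have no matching scheme. Efficient codes and non-Gaussian inputs are also open.

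\appendices
\section{Proof of Lemma~\ref{lem:det}}
In the appendices, information is measured in nats, and $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ are the trace, Frobenius and operator norms. All error terms are uniform over encoders.

The plan is to show that, after a little side information is added, $B_q$ is close to a mixture of tensor products of $d\times d$ matrices. Each factor obeys the usual entropy bound.

Put $\delta=1/\ln d$ and $\bar x=x/\sqrt d$. All moments of $|\bar x|$ are bounded uniformly in $d$, and so are those of its conditional moments. This supplies the uniform integrability used below.

\textbf{Step 1: reduction to the posterior mean.} Let $X=\sqrt t\,x+g$, with $g$ an independent standard Gaussian, and let $\Sigma=\Cov(x\mid Z,X)$. We use the identity
\[
\tfrac{d}{dt}\E\tr\Sigma=-\E\|\Sigma\|_F^2
\]
from~\cite[Eq.~(2.25)]{am}, applied conditionally on $Z$. Since $0\le\E\tr\Sigma\le d$, some $t\in[\delta,2\delta]$ has $\E\|\Sigma\|_F^2\le d/\delta$. Fix this $t$, and define $B$ like $B_q$ with $(Z,X)$ in place of $Z$. Then $B_q\preceq B\preceq I$, so it suffices to prove~\eqref{eq:det} for $B$.

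Let $w=\E[\bar x\mid Z,X]$, and let $\bar x'$ be a conditionally independent copy of $\bar x$ given $(Z,X)$. Both $\langle\bar x,w\rangle$ and $\langle\bar x,\bar x'\rangle$ differ from $|w|^2$ by a quantity with mean square at most
\[
\E\big[2|w|^2\|\Sigma\|_F/d+\|\Sigma\|_F^2/d^2\big]=o(1).
\]
Consequently,
\begin{align*}
&\E\big|\E[\bar x^{\otimes q}\mid Z,X]-w^{\otimes q}\big|^2\\
&\quad=\E\big[\langle\bar x,\bar x'\rangle^q-2\langle\bar x,w\rangle^q+|w|^{2q}\big]=o(1).
\end{align*}
Also, $\sqrt{q!}\,\phi_q(x)-x^{\otimes q}$ is a fixed linear combination of symmetrizations of $I^{\otimes k}\otimes x^{\otimes(q-2k)}$ with $k\ge1$. These have norm at most $d^{k/2}|x|^{q-2k}$. Hence
\begin{equation}\label{eq:hermite}
\E\big|\phi_q(x)/\sqrt{N_q}-\bar x^{\otimes q}\big|^2=o(1).
\end{equation}
Since $\|uu^\top-vv^\top\|_1\le|u-v|(|u|+|v|)$, we obtain
\begin{equation}\label{eq:Bw}
\big\|B/N_q-\E[w^{\otimes q}(w^{\otimes q})^\top]\big\|_1=o(1).
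\end{equation}

Next let $\kappa$ be the relative entropy of the law of $x$ given $(Z,X)$ with respect to $\mathcal N(0,I)$. The maximum-entropy bound gives
\[
2\kappa\ge\E[|x|^2\mid Z,X]-d-\ln\det\Sigma.
\]
Let $P_Z$ be the probability of the observed value of $Z$. The law of $x$ given $Z$ has density at most $1/P_Z$ with respect to $\mathcal N(0,I)$. Thus $\kappa\le\ln(1/P_Z)+\kappa'$, where $\kappa'\ge0$ has mean $I(x;X\mid Z)\le I(x;X)\le\delta d$. Moreover, $\Pr(\ln(1/P_Z)>b\ln2+u)\le e^{-u}$ and $\E\big||x|^2-d\big|\le\sqrt{2d}$. Therefore
\begin{equation}\label{eq:entropy}
\E\big(-\ln\det\Sigma-Rd\ln4\big)_+=o(d).
\end{equation}

\textbf{Step 2: the tensor factors.} For $i=1,\dots,q$, let $Y_i=w+\zeta_i$, with fresh independent $\zeta_i\sim\mathcal N(0,I/(\delta d))$. Let $\Y_i=\sigma(Y_1,\dots,Y_i)$ and define
\begin{gather*}
\mu_i=\E[w\mid\Y_i],\qquad C_i=\Cov(w\mid\Y_i),\\
\Sigma_i=\E[\Sigma\mid\Y_i],\qquad\Gamma_i=(I-\Sigma_i)_+.
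\end{gather*}
Then $0\preceq\Gamma_i\prec I$. We have $I(x;\Y_i)\le I(w;\Y_i)\le q\delta d/2$. Talagrand's inequality~\cite{talagrand} states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. Applied to the law of $x$ given $\Y_i$, whose mean is $\sqrt d\mu_i$, it yields
\[
\E|\mu_i|^2\le q\delta,\qquad
\E\big\|\E[\bar x\bar x^\top\mid\Y_i]-I/d\big\|_1\le2\sqrt{q\delta}.
\]
By the law of total covariance,
\[
\E[\bar x\bar x^\top\mid\Y_i]=\mu_i\mu_i^\top+C_i+\Sigma_i/d.
\]
So $\E\|C_i-(I-\Sigma_i)/d\|_1=o(1)$. As $C_i\succeq0$, this also gives $\E\tr(\Sigma_i-I)_+=o(d)$, and hence
\begin{equation}\label{eq:CG}
\E\|C_i-\Gamma_i/d\|_1=o(1).
\end{equation}
By concavity of $\ln\det$,
\[
\ln\det(I-\Gamma_i)\ge\E[\ln\det\Sigma\mid\Y_i]-\tr(\Sigma_i-I)_+.
\]
Combining this with~\eqref{eq:entropy},
\begin{equation}\label{eq:Gdet}
\E\big(-\ln\det(I-\Gamma_i)-Rd\ln4\big)_+=o(d).
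\end{equation}

\textbf{Step 3: factorization.} Let $\Pi$ be the orthogonal projection onto $\Sym^q$ and $\Gamma=\Gamma_1\otimes\dots\otimes\Gamma_q$. We claim that
\begin{equation}\label{eq:factor}
\|B-\E\,\Pi\Gamma\Pi\|_1=o(N_q).
\end{equation}
We remove one tensor factor at a time. Let $1\le k\le q$, and let $\Omega$ be a $\Y_{i-1}$-measurable symmetric operator on $\Sym^k$ with $\|\Omega\|_{\rm op}\le1$. Extend it by zero to all tensors. For symmetric $C$, define $\Omega[C]$ on $\Sym^{k-1}$ by
\[
\langle y,\Omega[C]y'\rangle=\sum_{a,a'}C_{aa'}\langle e_a\otimes y,\Omega(e_{a'}\otimes y')\rangle.
\]
Diagonalizing $C$ shows that $\|\Omega[C]\|_{\rm op}\le\|C\|_1$. Write $f_\Omega(w)=\langle w^{\otimes k},\Omega w^{\otimes k}\rangle$. We will show, uniformly in $\Omega$, that
\begin{equation}\label{eq:peel}
\E f_\Omega(w)=k\,\E f_{\Omega[\Gamma_i/d]}(w)+o(1).
\end{equation}

Abbreviate $f=f_\Omega$. Up to permutations of indices, $\nabla^lf(w)$ is a sum of a bounded number of matrices
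\[
(I^{\otimes a}\otimes w^{\otimes(k-a)})^\top\,\Omega\,(I^{\otimes a'}\otimes w^{\otimes(k-a')}),\quad a+a'=l.
\]
Each has operator norm at most $|w|^{2k-l}$ and rank at most $d^{\min(a,a')}$. Hence
\begin{equation}\label{eq:deriv}
\E\|\nabla^lf(w)\|_F^2=O(d^{\lfloor l/2\rfloor}).
\end{equation}

Define $v(y)=\E_{\zeta'}\nabla f(y+\mathrm{i}\zeta')$, where $\zeta'$ is an independent copy of $\zeta_i$. Then $v(Y_i)$ is $\Y_i$-measurable. Taylor's formula at $w$ gives its Hermite expansion in $\zeta_i$:
\[
v(Y_i)=\nabla f(w)+\nabla^2f(w)\zeta_i+\xi,
\]
where $\xi$ collects the Hermite terms of order at least two. The noise $\zeta_i$ is independent of $(w,\Y_{i-1})$. Orthogonality and~\eqref{eq:deriv} therefore give
\[
\E|\xi|^2=\sum_{j=2}^{2k-1}\frac{\E\|\nabla^{j+1}f(w)\|_F^2}{j!\,(\delta d)^j}
=O\Big(\frac1{\delta^{2q}d}\Big)=o(1).
\]
Now $\E\langle w-\mu_i,v(Y_i)\rangle=0$ and $\E\langle w,\nabla^2f(w)\zeta_i\rangle=0$. It follows that
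\begin{align*}
\E\langle w-\mu_i,\nabla f(w)\rangle
&=\E\langle\mu_i,\nabla^2f(w)\zeta_i\rangle+o(1)\\
&=\E\tr\big(C_i\nabla^2f(w)\big)+o(1).
\end{align*}
The second line is Gaussian integration by parts in $\zeta_i$. It uses that the Jacobian of $\mu_i$ with respect to $Y_i$ is $\delta d\,C_i$, which follows by differentiating Bayes' formula.

On the left, $\E|\mu_i|^2=o(1)$ and $\langle w,\nabla f(w)\rangle=2kf(w)$. On the right, $\|\nabla^2f(w)\|_{\rm op}=O(|w|^{2k-2})$, so~\eqref{eq:CG} lets us replace $C_i$ by $C=\Gamma_i/d$. Direct differentiation gives
\begin{align*}
\tr\big(C\nabla^2f(w)\big)={}&2k^2f_{\Omega[C]}(w)\\
&+2k(k-1)\langle C\otimes w^{\otimes(k-2)},\Omega w^{\otimes k}\rangle.
\end{align*}
In the last term $C$ is read as a $2$-tensor, and the term is absent if $k=1$. Its mean is $o(1)$ because $\|C\|_F\le d^{-1/2}$. This proves~\eqref{eq:peel}.

The operator $\Omega[\Gamma_i/d]$ is $\Y_i$-measurable and has norm at most one. We may thus start from a deterministic $\Omega$ on $\Sym^q$ and apply~\eqref{eq:peel} for $i=1,\dots,q$. The result is
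\[
\E f_\Omega(w)=q!\,d^{-q}\,\E\tr(\Omega\Gamma)+o(1).
\]
The matrices $\Gamma_i$ do not depend on $\Omega$. Taking the supremum over $\Omega$ and using~\eqref{eq:Bw} proves~\eqref{eq:factor}.

\textbf{Step 4: convexity.} Let $\ell(u)=\ln(1+\lambda(1-u))$. On matrices with spectrum in $[0,1]$, the function $\tr\ell(\cdot)$ is concave and $\lambda$-Lipschitz in trace norm. So~\eqref{eq:factor} gives
\begin{align*}
\tr\ell(B)&\ge\E\tr_{\Sym^q}\ell(\Pi\Gamma\Pi)-o(N_q)\\
&\ge\E\tr\big(\Pi\,\ell(\Gamma)\big)-o(N_q).
\end{align*}
The second step is Jensen's inequality for each eigenvector of $\Pi\Gamma\Pi$ in $\Sym^q$.

The projection $\Pi$ is the average of the $q!$ operators $U_\tau$ that permute tensor factors. For every integer $n\ge0$, $\tr(U_\tau\Gamma^n)$ is a product of traces of $d\times d$ contractions, one for each cycle of $\tau$. Unless $\tau$ is the identity, its absolute value is at most $d^{q-1}$. Approximating $\ell$ uniformly by polynomials gives
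\[
\tr\big(\Pi\,\ell(\Gamma)\big)/N_q=d^{-q}\tr\ell(\Gamma)+o(1).
\]

For fixed $\Gamma$, the quantity $d^{-q}\tr\ell(\Gamma)$ is the mean of $\ell\big(\prod_i(1-e^{-z_i})\big)$, where the $1-e^{-z_i}$ are \emph{independent} uniformly chosen eigenvalues of the $\Gamma_i$. For each $a\in[0,1]$, the function
\[
z\mapsto\ell\big(a(1-e^{-z})\big)=\ln\big(1+\lambda(1-a)+\lambda ae^{-z}\big)
\]
is convex and nonincreasing. By Jensen's inequality in one variable at a time, replacing each $z_i$ by its mean $-d^{-1}\ln\det(I-\Gamma_i)$ gives a lower bound. By~\eqref{eq:Gdet}, these means are at most $R\ln4+o(1)$ with probability tending to one. Since $\ell\ge0$, we conclude that $\tr\ell(B)/N_q\ge\ell(\rho^q)-o(1)$, which is~\eqref{eq:det}.\hfill$\square$

\section{Upper Bounds in Theorem~\ref{thm}}
The limits are continuous in the rates, so we may run Algorithm~\ref{alg} at rates slightly below any positive budget. If $r=0$, nothing is stored.

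The measure of the spherical cap $\{u\in S^{n-1}:u_1\ge a\}$ is $(1-a^2)^{n/2}e^{o(n)}$ for $0<a<1$. Hence the cosine between $v$ and its closest codeword tends to $\sqrt{\eta_t}$ in probability. By rotational symmetry, uniformly in $v$,
\begin{equation}\label{eq:Q}
\E Q_t(v)=(\eta_t+o(1))v,\qquad|Q_t(v)|^2=\eta_t|v|^2.
\end{equation}

The remaining real numbers are cheap to describe. There are $O(pN_q/d)$ coefficients of degree below $q$, and $O(\log d)$ bits for each give squared error $o(p)$. The stored model has bounded degree and $\|\bar h\|^2=O(p)$. By Gaussian hypercontractivity, $\E|\bar h(x)|^4=O(p^2)$. So any diverging number of bits describes each norm used by a quantizer with mean squared error $o(p)$.

\textbf{Short embeddings.} Fix the groups, and put $h^i_{<q}=\sum_{j<q}h^i_j$. By~\eqref{eq:Q}, both $\E\langle\bar h^i,h^i\rangle$ and $\E\|\bar h^i\|^2$ equal $\|h^i_{<q}\|^2+\eta_{r_i}\|h^i_q\|^2+o(p)$. A second use of~\eqref{eq:Q} shows that the squared error in group $i$ is
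\[
\|h^i\|^2-\eta_{s_i}\big(\|h^i_{<q}\|^2+\eta_{r_i}\|h^i_q\|^2\big)+o(p).
\]
Each $\|h^i_j\|^2$ has a nonnegative coefficient here. Its mean over the random split is at most $(\pi_i+o(1))pc_j$. The lightweighting error is thus at most $1-\sum_i\pi_iG(r_i,s_i)+o(1)$. Optimizing the mixture gives~\eqref{eq:short}.

\textbf{Long embeddings.} Spend $\lceil\sqrt{pb}\rceil=o(d)$ bits on $\bar h(x)$. This is a diverging number of bits per channel. A net of a large ball in $\R^p$ and the fourth moment bound then give mean squared error $o(p)$.

Let $e=h-\bar h$. By~\eqref{eq:Q}, $\E\|e_q\|^2\le(c_q4^{-r}+o(1))p$. For $y$ as in Line 8, we have $\E[\phi_j(x)\mid y]=\rho^{j/2}\phi_j(y)$. Hence, for fixed $e$,
\[
\E\big|e(x)-\E[e(x)\mid y]\big|^2=\sum_j\|e_j\|^2(1-\rho^j).
\]
This gives~\eqref{eq:long}, provided that $y$ can be conveyed. If $R=0$, there is nothing to convey.

Otherwise, fix $0<R_1<R_2<R_3<R$ and $\varepsilon>0$, and use $\rho=\eta_{R_1}$. Let $\iota(x,y)$ be the density of the law of $(x,y)$ with respect to the product of its marginals, and let $T=2^{R_2d}$. The client scans $\lfloor2^{R_3d}\rfloor$ shared standard Gaussian vectors $y_l$. It accepts each with probability $\min(\iota(x,y_l)/T,1)$ and sends the first accepted index. Put $a(x)=\E_g\min(\iota(x,g),T)$. The client reports failure if nothing is accepted or if $a(x)<1-\varepsilon$.

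Under the joint Gaussian law, $d^{-1}\log_2\iota\to R_1$ in probability. So $a(x)\to1$ in probability, and failure has probability $o(1)$. On success, the law of $(x,y)$ is at most $(1-\varepsilon)^{-1}$ times the joint Gaussian law. On failure, the server outputs $\bar h(x)$. This costs $o(p)$, because hypercontractivity and $\sum_jc_j<\infty$ make $|e(x)|^2/p$ uniformly integrable. Finally, let $R_1\uparrow R$ and $\varepsilon\downarrow0$.\hfill$\square$

\section{Lower Bounds in Theorem~\ref{thm}}\label{app:lower}
Fix $J\ge q$ and draw
\begin{equation}\label{eq:prior}
h=\sum_{j=1}^J\sqrt{c_j/N_j}\;\Theta_j\phi_j,
\end{equation}
where the $\Theta_j\in\R^{p\times N_j}$ have independent standard Gaussian entries. For every $\varepsilon>0$, the function $(1-\varepsilon)h$ satisfies Assumption~\ref{as:spec} with probability tending to one. Predicting zero on the exceptional event costs $o(1)$. It therefore suffices to bound the average error $\mathcal E$ under~\eqref{eq:prior} and let $J\to\infty$. We may fix the shared randomness, and we allow $M$ to be any function of $\Theta=(\Theta_1,\dots,\Theta_J)$.

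Given $M$, let $P$ be conditional expectation given $Z(M,x)$, acting on functions of $x$. The best decoder outputs $Ph$. Let $\mathbf B$ be the matrix of $P$ in the Hermite basis of degrees $1,\dots,J$. Its diagonal blocks are the $B_j$. With $\Lambda=\mathrm{diag}(\sqrt{c_j/N_j}\,I_{N_j})$ and $A=\Lambda(I-\mathbf B)\Lambda$,
\[
p\,\mathcal E=\E\|h\|^2-\E\|Ph\|^2=\E\tr(\Theta A\Theta^\top).
\]

\subsection{Long Embeddings}
Fix $\lambda>0$ and $0<\varepsilon\le1$. Let $L=L_0+\lambda N_qA$, where $L_0$ is $\varepsilon I$ on block $q$ and $I$ on the other blocks. The matrix $L$ is a function of $M$. Let $N=\sum_{j=1}^JN_j$.

The differential entropy of $\Theta$ given $M$ is at least $\frac{pN}2\ln(2\pi e)-m\ln2$. It is at most the cross-entropy against independent rows with law $\mathcal N(0,L^{-1})$, namely
\[
\tfrac{pN}2\ln(2\pi)+\tfrac12\E\tr(\Theta L\Theta^\top)-\tfrac p2\E\ln\det L.
\]
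Since $\E\tr(\Theta L\Theta^\top)=pN-(1-\varepsilon)pN_q+\lambda pN_q\mathcal E$, we get
\begin{equation}\label{eq:gibbs}
\lambda\mathcal E\ge1-\varepsilon-r\ln4+\frac{\E\ln\det L}{N_q}-o(1).
\end{equation}

For $j<k$, block $(j,k)$ of $A$ has rank at most $N_j$ and operator norm at most $(N_jN_k)^{-1/2}$. Its trace norm is thus $o(1)$. On positive semidefinite $A$, the function $N_q^{-1}\ln\det L$ is $(\lambda/\varepsilon)$-Lipschitz in trace norm, so we may delete these blocks. Put $v=c_q(1-\rho^q)$. The diagonal blocks contribute to $N_q^{-1}\ln\det L$ as follows.
\begin{itemize}
\item A block $j<q$ contributes at least $0$.
\item Block $q$ is $\varepsilon I+\lambda c_q(I-B_q)$. By~\eqref{eq:det}, it contributes at least $\ln(\varepsilon+\lambda v)-o(1)$.
\item For $j>q$, the eigenvalues of $\lambda N_qA_{jj}$ are $O(1/d)$. So the block contributes $\lambda\tr A_{jj}-o(1)$. By~\eqref{eq:trace}, this is at least $\lambda c_j(1-\rho^j)-o(1)$.
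\end{itemize}
Substituting in~\eqref{eq:gibbs},
\begin{align*}
\mathcal E\ge{}&\frac{1-\varepsilon-r\ln4+\ln(\varepsilon+\lambda v)}{\lambda}\\
&+\sum_{q<j\le J}c_j(1-\rho^j)-o(1).
\end{align*}
If $v>0$, take $\lambda=4^r/v$ and let $\varepsilon\downarrow0$. The first term tends to $v4^{-r}$. If $v=0$, take $\varepsilon=1$ and let $\lambda\to\infty$. This proves the lower bound in~\eqref{eq:long} for every $p$.

\subsection{Short Embeddings}
Fix $\delta>0$. Let $\Theta'=\Theta+\Xi/\sqrt\delta$, with $\Xi$ an independent standard Gaussian matrix, and let $\F=\sigma(M,\Theta')$. Put $\bar\Theta=\E[\Theta\mid\F]$ and $V=\Theta-\bar\Theta$. Let $\tilde h$ be~\eqref{eq:prior} with $\bar\Theta$ in place of $\Theta$.

\textbf{Step 1: only $\tilde h$ can be conveyed.} We have $\sqrt\delta\,V=\E[\Xi\mid\F]-\Xi$, and $\Xi$ is independent of $M$. So each row of $V$ has second moment matrix at most $I/\delta$ given $M$. Since $b=o(d)$, inequality~\eqref{eq:trace} with $\rho=0$ gives
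\[
\E\|P(h-\tilde h)\|^2\le\frac p\delta\sum_jc_j\frac{\E\tr B_j}{N_j}=o(p).
\]

\textbf{Step 2: $\tilde h(x)$ is nearly Gaussian.} Its covariance given $\F$ is $U=\sum_jc_j\bar\Theta_j\bar\Theta_j^\top/N_j$. Write $x=W_1$ for a Brownian motion $W$ independent of $(\Theta,\Xi)$. For a polynomial $f$, let $f^{(t)}(y)=\E_gf(y+\sqrt{1-t}\,g)$. By It\^o's formula, on a possibly enlarged space,
\[
\tilde h(x)=\int_0^1\nabla\tilde h^{(t)}(W_t)\,dW_t=\int_0^1H_t^{1/2}\,dW'_t.
\]
Here $H_t=\nabla\tilde h^{(t)}(W_t)\nabla\tilde h^{(t)}(W_t)^\top$, and $W'$ is a $p$-dimensional Brownian motion given $\F$.

Let $f$ be one channel of $h$. We have $\sqrt{j!}\,\phi_j^{(t)}(y)=\E_g(y+\mathrm i\sqrt t\,g)^{\otimes j}$, whose $l$-th derivative along unit vectors has norm $O((|y|+\sqrt d)^{j-l})$. For fixed $y$, the corresponding derivative of $f^{(t)}$ is therefore a centered Gaussian with standard deviation $O((1+|y|/\sqrt d)^Jd^{-l/2})$. Summing over coordinates for $l=1$, and using a $1/4$-net of the sphere for $l=2$, we find, uniformly in $t$,
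\[
\E|\nabla f^{(t)}(W_t)|^4=O(1),\quad
\E\|\nabla^2f^{(t)}(W_t)\|_{\rm op}^4=O(d^{-2}).
\]
By Jensen's inequality, the same bounds hold for the channels of $\tilde h$.

Each entry of $H_t$ is an inner product of two such gradients. The Gaussian Poincar\'e inequality shows that its variance given $\F$ has mean $O(1/d)$. With $\bar H_t=\E[H_t\mid\F]$, it follows that
\[
\E\|H_t-\bar H_t\|_1\le\sqrt p\,\E\|H_t-\bar H_t\|_F=O\big(p\sqrt{p/d}\big)=o(p).
\]
Given $\F$, the vector $\gamma=\int_0^1\bar H_t^{1/2}dW'_t$ has law $\mathcal N(0,U)$. The It\^o isometry and the Powers--St{\o}rmer inequality $\|H^{1/2}-\bar H^{1/2}\|_F^2\le\|H-\bar H\|_1$ give $\E|\tilde h(x)-\gamma|^2=o(p)$.

Condition on $\F$, and let $u_1,\dots,u_p$ be the eigenvalues of $U$. In its eigenbasis, the coordinates $\gamma_a$ are independent. The numbers $s_a=I(\gamma_a;Z)/\ln2$ therefore satisfy $\sum_as_a\le b$. By the scalar Gaussian distortion--rate bound, $\E[\gamma_a\mid Z]$ has variance at most $u_a(1-4^{-s_a})$. Together with Step 1, this gives
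\begin{equation}\label{eq:water}
\E\|Ph\|^2\le\E\sum_{a=1}^pu_a(1-4^{-s_a})+o(p).
\end{equation}

\textbf{Step 3: the model budget limits $U$.} Let $S_j=\E[V_jV_j^\top\mid\F]/N_j$. The blocks of $\Theta$ are independent, so
\[
I(\Theta_j;\F)\le I(\Theta_j;\Theta')+m\ln2\le\delta pN_j/2+m\ln2.
\]
The maximum-entropy bound then gives
\begin{equation}\label{eq:S}
-\E\ln\det S_j\le\delta p+(m/N_j)\ln4.
\end{equation}
Moreover,
\[
\bar\Theta_j\bar\Theta_j^\top/N_j+S_j=\E[\Theta_j\Theta_j^\top\mid\F]/N_j=I+\Delta_j,
\]
where $\E\|\Delta_j\|_1\le p\sqrt{(p+1)/N_j}=o(p)$.

For $j<q$, we use $\bar\Theta_j\bar\Theta_j^\top/N_j\preceq I+\Delta_j$. For $j>q$, the trace of $\bar\Theta_j\bar\Theta_j^\top/N_j$ has mean $\E\tr(I-S_j)$. By~\eqref{eq:S} and $1-z\le-\ln z$, this is at most $(\delta+o(1))p$. Hence
\[
U\preceq c_{<q}I+c_q(I-S_q)+\Delta,\qquad\E\|\Delta\|_1\le(\delta+o(1))p.
\]

Order the $u_a$ decreasingly and the eigenvalues $\sigma_a$ of $S_q$ increasingly. Put $r_a=(-\log_4\sigma_a)_+$. Eigenvalues are monotone in the semidefinite order, and a perturbation moves them in $\ell_1$ by at most its trace norm. Thus
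\[
\sum_a\big(u_a-c_{<q}-c_q(1-4^{-r_a})\big)_+\le\|\Delta\|_1.
\]
Since $S_q\preceq I+\Delta_q$, inequality~\eqref{eq:S} also gives $\E\sum_ar_a\le(r+\delta+o(1))p$. Substitute these bounds in~\eqref{eq:water}, and apply Jensen's inequality to $\bar G\ge G$:
\[
\E\|Ph\|^2/p\le\bar G(r+\delta,s)+\delta+o(1).
\]
As $\E\|h\|^2/p=\sum_{j\le J}c_j$, letting $\delta\downarrow0$ and $J\to\infty$ proves the lower bound in~\eqref{eq:short}.\hfill$\square$

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:wide}]
The process can be written as $\sum_j\sqrt{c_j}\,\Theta_j(x/|x|)^{\otimes j}$. By~\eqref{eq:hermite}, its mean squared distance from~\eqref{eq:prior} is $p(\sum_{j>J}c_j+o(1))$. Treat the $\Theta_j$ with $j>J$ as shared randomness. The lower bounds of Appendix~\ref{app:lower} then transfer by the triangle inequality, on letting $J\to\infty$. The same estimate shows that the mean squared distance from the process to the closed convex class of Assumption~\ref{as:spec} is $o(p)$. Applying Algorithm~\ref{alg} to the nearest member of that class gives the upper bound.
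\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
The function $\psi$ decreases from $1$ to $0$, so $t$ exists. Let $z^*=(tr,ts)$ and $\mathcal L(z)=G(z)-\langle\nabla G(z^*),z\rangle$. Then
\[
\mathcal L(z^*)=G(z^*)\big(1-\psi(tr)-\psi(ts)\big)\ge0,
\]
with equality if $t>1$. We show that $z^*$ maximizes $\mathcal L$ on $[0,\infty)^2$. The function $\mathcal L$ is nonpositive on the axes and tends to $-\infty$ at infinity. So it suffices to examine interior local maxima.

In the variables $u=4^{-z_1}$ and $v=4^{-z_2}$, a critical point has prescribed values of $u(1-v)$ and $v(1-u)$. These fix $u-v$ and leave a quadratic equation, whose solutions are $(u^*,v^*)$ and $(1-v^*,1-u^*)$. The Hessian determinant of $\mathcal L$ has the sign of $1-u-v$, so a local maximum has $u+v\le1$. Since $4^{-z}<\psi(z)$ for $z>0$, we have $u^*+v^*<1$. This excludes the second solution.

Averaging $\mathcal L\le\mathcal L(z^*)$ over any admissible mixture gives
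\[
\bar G(r,s)\le\mathcal L(z^*)+\langle\nabla G(z^*),z^*\rangle/t=G(z^*)/t.
\]
The mixture with weight $1/t$ at $z^*$ and the rest at the origin attains this value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:system}]
For the upper bound, apply $F$ to the estimates from Algorithm~\ref{alg}. Only the marginal law of each input matters. For the lower bound, take $F(z)=(L_kz_k/\sqrt{p_k})_k$, independent inputs and independent priors~\eqref{eq:prior}. The squared error is a sum over clients. For the $k$-th term, treat the other clients' feature models and inputs as shared randomness and apply Appendix~\ref{app:lower}.
\end{proof}

\end{document}
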